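\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Rapid stabilization of selfadjoint parabolic systems by POD Riccati feedback: a Weyl law for the number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a selfadjoint parabolic system with bounded control operator, and the Riccati feedback computed from a Proper Orthogonal Decomposition (POD) of exact snapshots of one trajectory. We determine how many POD modes are needed to reach a large decay rate $\gamma$. We assume the $d$-dimensional Weyl law with sharp remainder, the Lebeau--Robbiano inequality, and weak lower bounds on the spectral gaps and on the coefficients of the initial datum. Let $N(\gamma)$ be the number of eigenmodes with decay rate at most $\gamma$. For uncontrolled snapshots at any times $t_k\geq kT$, we prove that $N(\gamma)+C\gamma^{(d-1)/2}$ modes give the rate $\gamma$ with cost $e^{O(\sqrt\gamma)}$, and that no feedback using only $N(\gamma)-C\gamma^{(d-1)/2}\ln\gamma$ POD modes does so. For internally controlled heat equations on smooth bounded domains, the assumptions hold almost surely after small Gaussian perturbations of the potential and of the initial datum, supported in the control region. The sufficient condition remains valid if the potential is perturbed only while the snapshots are recorded, so it applies to every such heat equation. The main tool is a comparison principle for POD spaces, derived from total positivity.
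\end{abstract}

\textbf{Keywords:} Rapid stabilization, Proper Orthogonal Decomposition, Riccati theory, total positivity, Weyl law.

\medskip

\textbf{AMS subject classifications:} 93D15, 93B11, 35K05, 35P20, 49N10.

\section{Introduction and main results}

A control system is rapidly stabilizable when every decay rate $\gamma$ can be imposed by feedback. For the heat equation with internal control, this is understood quantitatively. Xiang \cite{X} combined a feedback on the low eigenmodes with the Lebeau--Robbiano inequality \cite{LR} to obtain
$$
\|y(t)\|\leq e^{C\sqrt\gamma}e^{-\gamma t}\|y(0)\| ,
$$
and Xiang, Xiao and Zhang \cite{XXZ} recently derived this estimate from Riccati theory. These designs require either the eigenfunctions or the solution of an operator Riccati equation.

In practice, eigenfunctions are often replaced by a basis extracted from a trajectory by Proper Orthogonal Decomposition (POD); see \cite{AK,KVX}. Tr\'elat, Wang and Xu \cite{TWX} justified this for selfadjoint systems with finitely many simple unstable eigenvalues. They showed that a reduced Riccati feedback with small state weight is stabilizing if sufficiently many equally spaced snapshots are used. Their proof rests on the fact that the unstable modes eventually dominate the trajectory, and it does not locate the stable modes. They left open both rapid stabilization and irregular snapshot times. Convergence theorems for Galerkin approximations, such as \cite{BK}, concern a fixed Riccati equation and do not say how the order of a POD model must grow with $\gamma$.

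We answer the two questions of \cite{TWX} for operators with compact resolvent, and we find the order under assumptions modelled on the heat equation. The outcome is that \emph{one trajectory can replace the spectral decomposition}: the number of POD modes, and of snapshots, needed for the rate $\gamma$ at cost $e^{O(\sqrt\gamma)}$ is asymptotic to the number of eigenvalues that have to be moved.

Sections \ref{sec:setting} and \ref{sec:pod} describe the setting. The results are stated in Section \ref{sec:main} and their proofs are outlined in Section \ref{sec:strategy}. Section \ref{sec:results} compares POD spaces with spectral subspaces, Section \ref{sec:proofs} proves the theorems, and Section \ref{sec:ccl} lists open questions. Appendix \ref{app} contains the required estimate in Riccati theory.

\subsection{General setting and assumptions}\label{sec:setting}

Let $H$ and $U$ be real Hilbert spaces, with $\dim H=\infty$, and let $B\in\mathcal L(U,H)$. We consider
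\begin{equation}\label{sys}
\dot y=Ay+Bu .
\end{equation}
The snapshots come from one preliminary experiment, with initial datum $y_0\in H$ and control $u=Fy$, where $F\in\mathcal L(H,U)$. The basic case, considered in \cite{TWX}, is $F=0$.

\begin{enumerate}[label=$\bf(H_\arabic*)$]
\item\label{H1} The operator $L=-(A+BF)$ is selfadjoint, bounded below, and has compact resolvent.

We denote its eigenvalues by $\lambda_1\leq\lambda_2\leq\cdots$ and fix an orthonormal eigenbasis $(\phi_j)$. We set $c_j=\langle y_0,\phi_j\rangle$, $E_\lambda=\mathrm{Span}\{\phi_j\mid\lambda_j\leq\lambda\}$ and $N(\lambda)=\dim E_\lambda$. The orthogonal projection onto $E_\lambda$ is $P_\lambda$.

\item\label{H2} There exist $d\geq1$ and $c_W>0$ such that $N(\lambda)=c_W\lambda^{d/2}+O(\lambda^{(d-1)/2})$ as $\lambda\to+\infty$.

\item\label{H3} There exists $C$ such that $\|x\|\leq e^{C\sqrt\lambda}\|B^*x\|$ for all $\lambda\geq1$ and $x\in E_\lambda$.

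\item\label{H4} There exists $C$ such that $\lambda_{j+1}-\lambda_j\geq e^{-Cj^{1/d}}$ and $|c_j|\geq e^{-Cj^{1/d}}$ for all $j\geq1$.
\end{enumerate}

Assumption \ref{H4} is a quantitative form of the condition
\begin{equation}\label{ND}
\text{all $\lambda_j$ are simple and all $c_j$ are nonzero.}
\end{equation}

The model example is the heat equation with Dirichlet boundary condition,
\begin{equation}\label{heat}
\partial_ty=\triangle y+ay+\chi_\omega u\quad\text{in }\Omega,\qquad H=U=L^2(\Omega),
\end{equation}
where $\Omega\subset\R^d$ is a smooth bounded connected open set, $\omega\subset\Omega$ is open and nonempty, and $a\in L^\infty(\Omega,\R)$. For $L=-\triangle-V$ with $V$ real and bounded, \ref{H1}, \ref{H2} and \ref{H3} are known. Assumption \ref{H2} is proved in \cite{Seeley,Pham} for $V=0$, and $V$ moves each eigenvalue by at most $\|V\|_\infty$. Assumption \ref{H3} follows from \cite[Theorem 2.1]{PWX}, which gives
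\begin{equation}\label{PWX}
\|x\|_{L^2(\Omega)}\leq e^{C(1+\|V\|_\infty^{2/3}+\sqrt\lambda)}\|x\|_{L^2(\omega)}\qquad\forall\lambda\geq0\quad\forall x\in E_\lambda,
\end{equation}
with $C=C(\Omega,\omega)$. Assumption \ref{H4} is the subject of Theorem \ref{thm:heat}.

\subsection{Proper Orthogonal Decomposition}\label{sec:pod}

Let $0<t_1<\dots<t_n$, let $\alpha_1,\dots,\alpha_n$ be arbitrary positive weights, and let $y_k=e^{-t_kL}y_0$ be the snapshots. For $1\leq m\leq n$, the POD space $D_{n,m}$ minimizes
$$
\sum_{k=1}^n\alpha_k\,\mathrm{dist}(y_k,D)^2
$$
among the subspaces $D\subset\mathrm{Span}(y_1,\dots,y_n)$ of dimension at most $m$. It is contained in $D(A)$. Under \eqref{ND}, it is unique and has dimension $m$ (Lemma \ref{lem:TP}). We write $\Pi$ for the orthogonal projection onto $D_{n,m}$.

\subsection{Main results}\label{sec:main}

\paragraph{POD Riccati feedback.}
The reduced system on $D_{n,m}$ is given by $A_m=\Pi A\Pi$ and $B_m=\Pi B$. Since $Ay_k=\dot y(t_k)-BFy_k$, it is determined by $B$, $F$ and the recorded trajectory. We fix any state weight $\varepsilon>0$ and prescribe the decay rate by the classical shift of \cite{AM}. If $(A_m+\gamma,B_m)$ is stabilizable, let $X$ be the unique positive definite solution of
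\begin{equation}\label{riccati}
(A_m+\gamma)^*X+X(A_m+\gamma)-XB_mB_m^*X+\varepsilon\,\id=0 .
\end{equation}
The \emph{POD Riccati feedback} is $u=K\Pi y$ with $K=-B_m^*X$.

For any $K\in\mathcal L(D_{n,m},U)$, we say that $u=K\Pi y$ \emph{achieves the rate $\gamma$ with cost $\mathcal M$} if
$$
\|K\|\leq\mathcal M\qquad\text{and}\qquad\|e^{t(A+BK\Pi)}\|\leq\mathcal Me^{-\gamma t}\quad\forall t\geq0 .
$$
This refers to the full system \eqref{sys}, with the preliminary feedback $F$ switched off. When we assert it for the POD Riccati feedback, stabilizability of the reduced pair is part of the assertion.

\paragraph{The number of modes.}
Throughout, constants may depend on $A$, $B$, $F$, $y_0$, $\varepsilon$ and on the numbers $T,\tau$ below. They never depend on $n$, $m$, the times $t_k$ or the weights $\alpha_k$.

\begin{theorem}\label{thm:main}
Assume \ref{H1}--\ref{H4}, and let $T,\tau>0$. There exist $C$ and $\gamma_0$ such that the following holds for all $\gamma\geq\gamma_0$ and $n\geq m$.
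\begin{enumerate}[label=(\roman*)]
\item If $t_k\geq kT$ for every $k$ and
$$
\boxed{m\geq N(\gamma)+C\gamma^{(d-1)/2}}
$$
then the POD Riccati feedback achieves the rate $\gamma$ with cost $e^{C\sqrt\gamma}$.
\item If $F=0$, $t_k\geq kT$ for every $k$ and
$$
\boxed{m\leq N(\gamma)-C\gamma^{(d-1)/2}\ln\gamma}
$$
then no feedback $u=K\Pi y$ achieves the rate $\gamma$ with cost $e^{\sqrt\gamma\ln\gamma}$.
\item If the times only satisfy $t_1\geq\tau$, then the conclusion of (i) holds whenever $m\geq C(\gamma+\gamma^{d-1}\ln^2\gamma)$.
\end{enumerate}
\end{theorem}

One may take $n=m$. In (iii), all snapshots may lie in an arbitrarily short time interval.

\paragraph{Heat equations.}
Fix an open cube $\mathcal C\subset\omega$. Let $(\theta_k)_{k\geq1}$ be the orthonormal basis of $L^2(\mathcal C)$ formed by the Neumann products of cosines, ordered by eigenvalue and extended by zero. For any amplitude $\beta>0$, set
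\begin{equation}\label{xi}
e_k=\beta k^{-2}\theta_k,\qquad\xi=\sum_kg_ke_k,\qquad\xi'=\sum_kg_k'e_k,
\end{equation}
where the $g_k,g'_k$ are independent standard Gaussian variables. Since $\sum\|e_k\|_\infty<\infty$, both series converge almost surely in $L^\infty$.

\begin{theorem}\label{thm:heat}
Let $\Omega,\omega,a$ be as in \eqref{heat} and let $\bar y\in L^2(\Omega)$. Almost surely, $L=-\triangle-a-\xi$, $B=\chi_\omega$ and $y_0=\bar y+\xi'$ satisfy \ref{H1}--\ref{H4}. Hence, almost surely and with constants depending on the realization:
\begin{enumerate}[label=(\alph*)]
\item all of Theorem \ref{thm:main} holds for the heat equation with potential $a+\xi$ and uncontrolled snapshots;
\item parts (i) and (iii) hold for the given equation \eqref{heat}, if the snapshots are recorded with the control $u=\xi y$.
\end{enumerate}
\end{theorem}

Part (b) makes no genericity assumption on the system. The next result shows that, for this, one cannot in general use an uncontrolled trajectory.

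\begin{theorem}\label{thm:crit}
Assume \ref{H1} with $F=0$, and let $\tau>0$. Suppose that \eqref{ND} holds and that $B^*\phi_j\neq0$ for all $j$. Then, for every $\gamma>0$, there exists $m_0$ such that the POD Riccati feedback achieves the rate $\gamma$ whenever $n\geq m\geq m_0$ and $t_1\geq\tau$.

If one of these conditions on $\lambda_j$, $c_j$ or $B^*\phi_j$ fails, there is a rate that no feedback $u=K\Pi y$ achieves, whatever the snapshots and the cost.
\end{theorem}

For example, with $a=0$ on a disc, one uncontrolled trajectory never yields rapid stabilization, although the equation is null controllable.

Finally, the time iteration of \cite{CN,X} gives null controllability by POD feedback.

\begin{corollary}\label{cor}
Assume \ref{H1}--\ref{H4}, and suppose that snapshots have been recorded at an infinite increasing sequence of positive times. For every $\theta\in(0,1]$, there is a sequence of POD Riccati feedbacks which, applied on successive subintervals of $[0,\theta)$, steers every solution of \eqref{sys} to $y(\theta)=0$, with $\|u\|_{L^\infty(0,\theta;U)}\leq e^{C/\theta}\|y(0)\|$. Here $C$ may depend on the first snapshot time.
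\end{corollary}

\subsection{Strategy of the proof}\label{sec:strategy}

The difficulty is that $D_{n,m}$ is defined by truncating a very ill-conditioned singular value decomposition. We do not estimate any singular value. The matrix $(e^{-t_k\lambda_j})$ is totally positive up to the order of its rows. This implies that the Lagrange interpolation functions of $D_{n,m}$ are convex combinations of those associated with $m$ of the snapshots. To the right of their node, the latter decrease in modulus when a snapshot is delayed. We thus obtain explicit product bounds, uniform in the snapshots and the weights.

When $t_k\geq kT$, these bounds show that, up to exponentially small errors,
$$
E_{\lambda_m-C\sqrt{\lambda_m}}\ \subset\ D_{n,m}\ \subset\ E_{\lambda_m+C\sqrt{\lambda_m}\ln\lambda_m}.
$$
The first inclusion is accurate enough to absorb a gain of size $e^{C\sqrt\gamma}$, and with Appendix \ref{app} it gives (i). The second provides a slow mode that the feedback barely sees, which gives (ii).

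Several ingredients have antecedents. Applying Perron's theorem to compound matrices is the method of Gantmacher and Krein \cite{GK}. Lemma \ref{lem:mono} is a form of the monotonicity of ratios of generalized Vandermonde determinants; see \cite{KT}. Lagrange and Chebyshev polynomials are standard in the analysis of the Lanczos method \cite{Saad,Kuij}. Meyer, Musco and Musco \cite{MMM} showed that single-vector Krylov methods depend only logarithmically on spectral gaps, and created such gaps by random perturbation. Level spacing for continuum random Schr\"odinger operators is studied in \cite{DE}. We need an estimate at all energies, with randomness confined to $\omega$, and we prove it directly.

\section{Some results on POD}\label{sec:results}

In this section we assume \ref{H1} and \eqref{ND}.

\subsection{Total positivity and a comparison principle}

We use Descartes' rule for exponential sums (see \cite{Karlin}). If $s_1<\dots<s_p$, the number of real zeros of a nonzero sum $\sum_ka_ke^{-s_kx}$, counted with multiplicity, is at most the number of sign changes of $(a_k)$. It has two consequences.
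\begin{itemize}
\item If the sum has $p-1$ distinct zeros, they are simple, there is no other zero, and the $a_k$ are nonzero and alternate in sign.
\item For distinct $x_i$, the determinant $\det(e^{-s_kx_i})$ is nonzero. By continuity, its sign depends only on the ordering of the $x_i$.
\end{itemize}

\begin{lemma}\label{lem:TP}
The space $D_{n,m}$ is unique and has dimension $m$. It equals $\{f(L)y_0\mid f\in\mathcal F\}$, where $\mathcal F\subset\mathrm{Span}(e^{-t_1x},\dots,e^{-t_nx})$ has a basis $\varphi_1,\dots,\varphi_m$ satisfying, at all $m$-tuples $(x_i)$,
\begin{equation}\label{CB}
\det(\varphi_l(x_i))=\sum_{I\subset\{1,\dots,n\},\ |I|=m}w_I\det(e^{-t_kx_i})_{k\in I},\qquad w_I>0 .
\end{equation}
\end{lemma}

\begin{proof}
The weighted Gram matrix $\mathcal G$ of the snapshots has entries $\sqrt{\alpha_k\alpha_l}\sum_jc_j^2e^{-t_k\lambda_j}e^{-t_l\lambda_j}$. By the Cauchy--Binet formula, each of its minors is a positively weighted sum of products of two determinants of the same sign. So all minors of $\mathcal G$ are positive.

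Let $\sigma_1^2\geq\dots\geq\sigma_n^2>0$ be the eigenvalues of $\mathcal G$, with orthonormal eigenvectors $v_1,\dots,v_n$. We apply Perron's theorem to the matrix $\bigwedge^m\mathcal G$, whose entries are positive. Its largest eigenvalue $\sigma_1^2\cdots\sigma_m^2$ is simple, so $\sigma_m>\sigma_{m+1}$ if $m<n$. After a possible change of sign of $v_1$, all coordinates of $v_1\wedge\dots\wedge v_m$ are positive.

By the singular value decomposition, $D_{n,m}$ is therefore unique, and has the basis $\varphi_l(L)y_0$, $l\leq m$, where $\varphi_l(x)=\sum_k(v_l)_k\sqrt{\alpha_k}\,e^{-t_kx}$. The Cauchy--Binet formula now gives \eqref{CB}.
\end{proof}

Let $\mathcal N=\{x_0,\dots,x_{m-1}\}$ be a set of $m$ distinct real numbers, called nodes, listed in any order. All terms in \eqref{CB} have the same sign. Hence there is a unique $f\in\mathcal F$ equal to $1$ at $x_0$ and to $0$ at the other nodes. We call it the \emph{Lagrange function} of $x_0$. For $s=(s_1<\dots<s_m)$, let $\ell_s$ be the solution of the same interpolation problem in $\mathrm{Span}(e^{-s_1x},\dots,e^{-s_mx})$. By Cramer's rule and \eqref{CB},
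\begin{equation}\label{convex}
f\text{ is a convex combination of the functions }\ell_s,\qquad s=(t_k)_{k\in I},\quad|I|=m .
\end{equation}

\begin{lemma}\label{lem:mono}
If $s$ and $s'$ are increasing $m$-tuples with $s_k\leq s_k'$ for all $k$, then $|\ell_{s'}(x)|\leq|\ell_s(x)|$ for every $x\geq x_0$.
\end{lemma}

\begin{proof}
By moving the exponents one at a time, starting with the last, we may assume that $s$ and $s'$ differ only at one index $k$. Both $\ell_s$ and $\ell_{s'}$ vanish exactly at $x_1,\dots,x_{m-1}$, with simple zeros. So $r=\ell_{s'}/\ell_s$ extends to a continuous function on $\R$ without zeros. It is positive because $r(x_0)=1$.

The difference $g=\ell_s-\ell_{s'}$ is a sum of $m+1$ exponentials vanishing at all $m$ nodes. Its $k$-th coefficient, that of $e^{-s_kx}$, equals the $k$-th coefficient of $\ell_s$, so $g\neq0$. Thus the nodes are simple zeros of $g$ and are its only zeros. It follows that $1-r=g/\ell_s$ vanishes only at $x_0$.

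The coefficients of $g$ alternate, as do those of $\ell_s$. Since their $k$-th coefficients agree, their first coefficients have the same sign. Therefore $1-r>0$ near $+\infty$, and hence on $(x_0,+\infty)$.
\end{proof}

Set $h(r)=-\ln(1-e^{-Tr})>0$ for $r>0$, and
$$
\Phi(x_0,\mathcal N)=\sum_{i=1}^{m-1}\Big(h(|x_i-x_0|)-T(x_i-x_0)_+\Big).
$$

\begin{proposition}[Comparison principle]\label{prop:comp}
Let $f\in\mathcal F$ be the Lagrange function of $x_0$. If $t_k\geq kT$ for all $k$, then
\begin{equation}\label{compT}
|f(x)|\leq\exp\big(\Phi(x_0,\mathcal N)-T(x-x_0)\big)\qquad\forall x\geq\max\mathcal N .
\end{equation}
If $t_1\geq\tau$, then
\begin{equation}\label{comptau}
|f(x)|\leq e^{-\tau(x-x_0)}\prod_{i=1}^{m-1}\frac{|x-x_i|}{|x_0-x_i|}\qquad\forall x\geq x_0 .
\end{equation}
\end{proposition}

\begin{proof}
In the first case, every tuple in \eqref{convex} dominates $s=(T,2T,\dots,mT)$, for which
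$$
\ell_s(x)=e^{-T(x-x_0)}\prod_{i=1}^{m-1}\frac{e^{-Tx}-e^{-Tx_i}}{e^{-Tx_0}-e^{-Tx_i}} .
$$
For $x\geq\max\mathcal N$, the $i$-th numerator has modulus at most $e^{-Tx_i}$, and Lemma \ref{lem:mono} gives \eqref{compT}. In the second case, every tuple dominates $(\tau,\tau+\delta,\dots,\tau+(m-1)\delta)$ for small $\delta>0$. We use the corresponding product formula and let $\delta\to0$.
\end{proof}

\subsection{POD spaces and spectral subspaces}

We say that a subspace $D\subset D(L)$ \emph{contains $E_\Lambda$ up to $\eta$} if there is a linear map $G:E_\Lambda\to E_\Lambda^\perp\cap D(L)$ such that
$$
(\id+G)E_\Lambda\subset D,\qquad\|G\|\leq\eta,\qquad\|LG-GL\|\leq\eta .
$$
Suppose that $\mathcal N$ includes all eigenvalues $\lambda_j\leq\Lambda$, and let $f_j$ be the Lagrange function of $\lambda_j$. Define
$$
G\phi_j=\frac{f_j(L)y_0}{c_j}-\phi_j=\frac1{c_j}\sum_{\lambda_k>\Lambda}c_kf_j(\lambda_k)\phi_k .
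$$
Bounding operator norms by Hilbert--Schmidt norms, we see that $D_{n,m}$ contains $E_\Lambda$ up to
\begin{equation}\label{eta}
\eta=\|y_0\|\sqrt{N(\Lambda)}\ \sup_{\lambda_j\leq\Lambda<\lambda_k}\frac{(1+\lambda_k-\lambda_j)\,|f_j(\lambda_k)|}{|c_j|}.
\end{equation}

We record some consequences of \ref{H2}. First, $\lambda_j$ is comparable to $j^{2/d}$ for large $j$. Second, $N(x+1)-N(x)\leq C(1+|x|)^{(d-1)/2}$ for all $x$. Third, there is $R_0$ such that, for large $\mu$,
\begin{equation}\label{window}
c\,r\mu^{d/2-1}\leq N(x+r)-N(x)\leq C\,r\mu^{d/2-1}\qquad\text{if }[x,x+r]\subset[\mu/2,2\mu],\quad r\geq R_0\sqrt\mu .
\end{equation}
If \ref{H4} also holds, then
\begin{equation}\label{cond}
\sum_{i\neq j}h(|\lambda_i-\lambda_j|)+\sum_{i\neq j}\ln_+\frac1{|\lambda_i-\lambda_j|}\leq C\mu^{d/2}\qquad\text{if }\mu\geq\max(1,\lambda_j).
\end{equation}
Indeed, there are $O(\mu^{(d-1)/2})$ indices with $|\lambda_i-\lambda_j|\leq1$, and each contributes $O(\sqrt\mu)$. The other indices contribute at most $C\sum_{k\geq1}(\mu+k)^{(d-1)/2}e^{-Tk}$.

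\begin{proposition}\label{prop:sandwich}
Assume \ref{H2}, \ref{H4} and $t_k\geq kT$ for all $k$. There exist $c,C>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $m\geq C$ and $C\sqrt{\lambda_m}\leq r\leq\lambda_m$, then $D_{n,m}$ contains $E_{\lambda_m-r}$ up to $\exp(-c\,r^2\lambda_m^{d/2-1})$.
\item If $m\geq1$ and $r\geq Cm^{1/d}\ln(2m)$, then $\|(\id-P_{\lambda_m+r})\Pi\|\leq e^{-Tr/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mu=\lambda_m$.

(a) Take $\mathcal N=\{\lambda_1,\dots,\lambda_m\}$, and let $\lambda_j\leq\mu-r$. By \eqref{window}, at least $c\,r\mu^{d/2-1}$ nodes lie in $(\mu-r/2,\mu]$. Each of them exceeds $\lambda_j$ by at least $r/2$. With \eqref{cond}, this gives
$$
\Phi(\lambda_j,\mathcal N)\leq C\mu^{d/2}-c\,r^2\mu^{d/2-1}.
$$
In \eqref{eta}, the terms with $k\leq m$ vanish, and \eqref{compT} applies to the others. Using \ref{H4} and $d\geq1$, we obtain $\eta\leq\exp(C\mu^{d/2}-c\,r^2\mu^{d/2-1})$. The first term in the exponent is absorbed when $r^2/\mu$ is large enough.

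(b) We now need a set of nodes for which \emph{all} Lagrange functions are bounded. The first $m$ eigenvalues may not do, because the last ones may form a tight cluster. We therefore thin out the nodes geometrically.

Suppose first that $m$ is large, and put $\sigma=\sqrt\mu$. Let $p\geq1$ be the least integer with $2^{p-1}\geq\sigma^{d-1}$, so that $p\leq C\ln(2m)$. Let $R$ be a large constant. For $m$ large depending on $R$, the intervals
$$
I_s=\big(\mu+2sR\sigma,\ \mu+(2s+1)R\sigma\big],\qquad s=1,\dots,p,
$$
lie in $[\mu,2\mu]$, and each contains at least $2\sigma^{d-1}\geq2^{p-1}$ eigenvalues by \eqref{window}. Let layer $0$ be $\{\lambda_1,\dots,\lambda_m\}$, and let layer $s\geq1$ consist of any $2^{p-s}$ eigenvalues in $I_s$. Denote the union of the layers by $\mathcal N'$.

We claim that $\Phi(x_0,\mathcal N')\leq1$ for every $x_0\in\mathcal N'$, the sum defining $\Phi$ being taken over $\mathcal N'\setminus\{x_0\}$. Distinct layers are at distance at least $R\sigma$, and $|\mathcal N'|=O(\sigma^d)$. So the $h$-terms from layers other than that of $x_0$ total at most $1$. The $h$-terms from the layer $s$ of $x_0$ are treated as follows, with $C$ independent of $R$.
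\begin{itemize}
\item If $s=0$, they total at most $C\sigma^d$ by \eqref{cond}. The negative terms from layer $1$ total at most $-TR\sigma^d$.
\item If $1\leq s<p$, they total at most $C\sigma2^{p-s}$ by \ref{H4}. The negative terms from layer $s+1$ total at most $-TR\sigma2^{p-s-1}$.
\item If $s=p$, there are none.
\end{itemize}
The claim follows for $R\geq2C/T$.

Let $\mathcal N$ consist of the $m$ largest elements of $\mathcal N'$. Deleting smaller nodes removes only positive terms, so $\Phi(x_0,\mathcal N)\leq1$ on $\mathcal N$. Let $\psi=f(L)y_0\in D_{n,m}$ have norm $1$. At each node, $|f(\lambda_j)|\leq1/|c_j|\leq e^{C\sigma}$. Writing $f=\sum_{\lambda_j\in\mathcal N}f(\lambda_j)f_j$ and applying \eqref{compT}, we get, for $r\geq(2p+1)R\sigma$,
$$
\|(\id-P_{\mu+r})\psi\|\leq\|y_0\|\sup_{x\geq\mu+r}|f(x)|\leq\|y_0\|\,m\,e^{1+C\sigma}e^{-T(r-(2p+1)R\sigma)} .
$$
This proves (b) for large $m$. For the finitely many other values of $m$, we take layer $0$ as the set of nodes. The same argument gives the bound $Ce^{-Tr}$, and it suffices to enlarge the constant in (b).
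\end{proof}

\begin{remark}
Under the assumptions of Proposition \ref{prop:sandwich} and \ref{H3}, POD modes satisfy the Lebeau--Robbiano inequality at the same scale as eigenfunctions:
$$
\|\psi\|\leq e^{Cm^{1/d}}\|B^*\psi\|\qquad\forall\psi\in D_{n,m}.
$$
To see this, apply \ref{H3} to $P_{\lambda_m+r}\psi$, with $r$ a large multiple of $m^{1/d}\ln(2m)$, and absorb the remainder using (b).
\end{remark}

\begin{proposition}\label{prop:any}
Let $t_1\geq\tau$, $\Lambda\geq\max(1,|\lambda_1|)$ and $\nu=N(2\Lambda)$. If $m\geq\nu+\tau\Lambda/8$, then $D_{n,m}$ contains $E_\Lambda$ up to
$$
\Theta(\Lambda)\exp\Big(-\sqrt{\tau(m-\nu)\Lambda/32}\Big),
$$
where $\Theta(\Lambda)$ is independent of $n$, $m$, the times and the weights. Under \ref{H2} and \ref{H4}, one has $\ln\Theta(\Lambda)\leq C(\Lambda+\Lambda^{d/2}\ln(2\Lambda))$.
\end{proposition}

\begin{proof}
Put $q=m-\nu$ and $z=32q/\tau\geq4\Lambda$. Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$, and let
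$$
\pi(x)=\mathcal T_q\Big(\frac{z+2\Lambda-2x}{z-2\Lambda}\Big).
$$
As nodes we take $\lambda_1,\dots,\lambda_\nu$ and the $q$ zeros of $\pi$, which lie in $(2\Lambda,z)$.

Since $\mathcal T_q(1+\delta)\geq\frac12(1+\sqrt{2\delta})^q$ for $\delta\geq0$, we have $\pi(\lambda_j)\geq\frac12e^{q\sqrt{\Lambda/z}}$ for $\lambda_j\leq\Lambda$. On the other hand, $|\pi|\leq1$ on $[2\Lambda,z]$, and $|\pi(x)|\leq(8x/z)^q\leq e^{\tau x/4}$ for $x\geq z$. Hence \eqref{comptau} gives, for $\lambda_j\leq\Lambda$ and $x\geq2\Lambda$,
$$
(1+x-\lambda_j)|f_j(x)|\leq2e^{\tau\Lambda}\,(2x)^\nu e^{-3\tau x/4}\,e^{-q\sqrt{\Lambda/z}}\prod_{i\leq\nu,\ i\neq j}|\lambda_i-\lambda_j|^{-1}.
$$
Moreover $(2x)^\nu e^{-3\tau x/4}\leq(\nu/\tau)^\nu$, and $f_j$ vanishes at the eigenvalues in $(\Lambda,2\Lambda]$. The first assertion follows from \eqref{eta}. The second follows from \eqref{cond}, \ref{H2} and \ref{H4}.
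\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

For $\gamma>0$, let $\kappa$ be the smallest number in $[1,+\infty]$ such that, for every $w(0)\in H$,
\begin{equation}\label{kappa}
\inf_u\int_0^\infty(\|w\|^2+\|u\|^2)\,dt\leq\kappa\|w(0)\|^2,\qquad\text{where }\dot w=(\gamma-L)w+Bu .
\end{equation}
Set $\Gamma=1+(\gamma-\lambda_1)_+$ and $\rho=3\Gamma\kappa$. The following result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:ric}
Assume \ref{H1} and $\kappa<\infty$. There exists $C_0$, depending only on $\varepsilon$, $\|B\|$ and $\|F\|$, with the following property. Let $b\geq C_0\sqrt{\ln\rho}$, and let $D\subset D(L)$ be a finite-dimensional space containing $E_{\gamma+b}$ up to $1/(C_0\rho)$. Then the Riccati feedback \eqref{riccati} built on $D$ is well defined, and achieves the rate $\gamma$ with cost $C_0(\rho+b)$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

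Let $\gamma$ be large. We first check that
\begin{equation}\label{rho}
\rho\leq e^{C\sqrt\gamma}.
\end{equation}
In \eqref{kappa}, take $u=-kB^*P_{\gamma+1}w$ with $k=\Gamma e^{2C\sqrt{\gamma+1}}$, where $C$ comes from \ref{H3}. Then $\|P_{\gamma+1}w(t)\|\leq e^{-t}\|w(0)\|$. Since $\gamma-L\leq-1$ on $E_{\gamma+1}^\perp$, the other component of $w$ has $L^2$ norm at most $\|w(0)\|+\|B\|\|u\|_{L^2}$. Thus $\kappa\leq Ck^2$, which gives \eqref{rho}.

\emph{Part (i).} Take $b=\sqrt\gamma$. By \eqref{rho}, $b\geq C_0\sqrt{\ln\rho}$ for large $\gamma$. Let $R$ be a large constant. If the constant in (i) is large enough, \eqref{window} gives $\lambda_m\geq\gamma+3R\sqrt\gamma$. For large $\gamma$, the number $r=\lambda_m-\gamma-b$ then satisfies $R\sqrt{\lambda_m}\leq r\leq\lambda_m$. By Proposition \ref{prop:sandwich}(a), $D_{n,m}$ contains $E_{\gamma+b}$ up to
$$
\exp(-cR^2\lambda_m^{d/2})\leq\exp(-cR^2\sqrt\gamma).
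$$
This is at most $1/(C_0\rho)$ if $R$ is large enough. Proposition \ref{prop:ric} concludes.

\emph{Part (ii).} Let again $R$ be a large constant. If the constant in (ii) is large enough, \eqref{window} gives $\lambda_m\leq\gamma-2R\sqrt\gamma\ln\gamma$. It also provides an eigenvalue $\lambda_k\in(\gamma-1-R_0\sqrt\gamma,\gamma-1]$. Since $m^{1/d}\ln(2m)\leq C\sqrt\gamma\ln\gamma$, Proposition \ref{prop:sandwich}(b) applies with $r=R\sqrt\gamma\ln\gamma$. Taking adjoints and assuming $RT\geq6$, we get
$$
\|\Pi\phi_k\|\leq e^{-3\sqrt\gamma\ln\gamma}.
$$
Suppose that $u=K\Pi y$ achieves the rate $\gamma$ with cost $\mathcal M$. By the Laplace transform, $\|(A+BK\Pi+\lambda_k)^{-1}\|\leq\mathcal M/(\gamma-\lambda_k)\leq\mathcal M$. As $F=0$, we have $(A+BK\Pi+\lambda_k)\phi_k=BK\Pi\phi_k$. Therefore
$$
1\leq\|B\|\,\mathcal M^2e^{-3\sqrt\gamma\ln\gamma},
$$
which forces $\mathcal M>e^{\sqrt\gamma\ln\gamma}$ for large $\gamma$.

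\emph{Part (iii).} Take $b=\gamma$, and apply Proposition \ref{prop:any} with $\Lambda=2\gamma$. We have $\nu\leq C\gamma^{d/2}\leq C(\gamma+\gamma^{d-1})$. If the constant in (iii) is large enough, $\sqrt{\tau(m-\nu)\Lambda/32}$ exceeds any prescribed multiple of $\gamma+\gamma^{d/2}\ln\gamma$. In particular, it exceeds $\ln\Theta(\Lambda)+\ln(C_0\rho)$, and Proposition \ref{prop:ric} applies. \qed

\subsection{Proof of Theorem \ref{thm:heat}}

Only \ref{H4} has to be proved. Then (a) corresponds to $A=\triangle+a+\xi$ and $F=0$, and (b) to $A=\triangle+a$ and $Fy=\xi y$. We start with an estimate in one parameter.

\begin{lemma}\label{lem:gap}
Let $L_0$ be selfadjoint, bounded below and with compact resolvent, and let $V$ be bounded and selfadjoint. Let $(\phi_i(t))$ be a measurable orthonormal eigenbasis of $L_0+tV$, with nondecreasing eigenvalues $\lambda_i(t)$. Set $V_{il}=\langle V\phi_i,\phi_l\rangle$ and $g=\lambda_{j+1}-\lambda_j$. If $p$ is the standard Gaussian density, then for all $\delta>0$,
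$$
\int_{\{g<\delta\}}\big((V_{jj}-V_{j+1,j+1})^2+4V_{j,j+1}^2\big)\,p(t)\,dt\leq8j\|V\|\delta .
$$
\end{lemma}

\begin{proof}
Let $S_i=\lambda_1+\dots+\lambda_i$, with $S_0=0$. By Ky Fan's principle, $S_i(t)$ is the minimum of the trace of $L_0+tV$ over orthonormal $i$-tuples. It is thus concave and $i\|V\|$-Lipschitz. In particular, $S_i'$ has total variation at most $2i\|V\|$, and $S_i$ has a second-order expansion at almost every $t$.

Fix $t$ where all these expansions exist. For $s\in\R$, we test the minimum defining $S_j(t+h)$ with $\phi_1,\dots,\phi_{j-1}$ and $\cos(sh)\phi_j+\sin(sh)\phi_{j+1}$, all taken at $t$. This gives
$$
S_j(t+h)\leq S_j(t)+h\sum_{i\leq j}V_{ii}+h^2(gs^2+2sV_{j,j+1})+O(h^3).
$$
Hence $S_j'=\sum_{i\leq j}V_{ii}$, and $\frac12S_j''\leq gs^2+2sV_{j,j+1}$ for every $s$. The first identity holds for all indices, and $g=S_{j+1}-2S_j+S_{j-1}$. We deduce that, almost everywhere,
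$$
V_{j+1,j+1}-V_{jj}=g',\qquad4V_{j,j+1}^2\leq-2gS_j'' .
$$
No simplicity of the eigenvalues has been used.

Since $p\leq1/2$ and $\int(-S_j'')\leq2j\|V\|$, the off-diagonal term contributes at most $2j\|V\|\delta$. Next, $|g'|\leq2\|V\|$, the total variation of $g'$ is at most $8j\|V\|$, and that of $p$ is at most $1$. So $g'p$ has total variation at most $6j\|V\|$. With $\chi=\min(g,\delta)$, an integration by parts yields
$$
\int_{\{g<\delta\}}(g')^2p\,dt=\int_\R\chi'g'p\,dt=-\int_\R\chi\,d(g'p)\leq6j\|V\|\delta .\qedhere
$$
\end{proof}

Choose the eigenfunctions of $L=-\triangle-a-\xi$ measurably in $\xi$. Set
$$
|v|_*^2=\sum_k\Big|\int ve_k\Big|^2,\qquad\Psi_j=(\phi_j+\mathrm i\phi_{j+1})^2 .
$$
We apply Lemma \ref{lem:gap} in the variable $g_k$, the others being frozen, with $V=-e_k$. The expression in parentheses is then $|\int\Psi_je_k|^2$. Taking expectations and summing over $k$, we obtain
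\begin{equation}\label{expect}
\mathbb E\big[\mathbf 1_{\{\lambda_{j+1}-\lambda_j<\delta\}}|\Psi_j|_*^2\big]\leq8j\delta\sum_k\|e_k\|_\infty=Cj\delta .
\end{equation}

We next bound $|\Psi_j|_*$ and $|\phi_j|_*$ from below. Since $\|v\|_{H^1(\mathcal C)}^2$ is comparable to $\sum k^{2/d}|\int v\theta_k|^2$, H\"older's inequality gives
\begin{equation}\label{interp}
|v|_*\geq c\,\|v\|_{L^2(\mathcal C)}^{2d+1}\,\|v\|_{H^1(\mathcal C)}^{-2d}.
\end{equation}
Fix an integer $R$ and consider the event $\mathcal E_R=\{\|\xi\|_\infty\leq R\}$. On it, the following bounds hold with deterministic constants. We have $|\lambda_j|\leq Cj^{2/d}$ and $\|\phi_j\|_{H^1}\leq Cj^{1/d}$. The heat kernel bound $\|e^{-tL}\|_{L^2\to L^\infty}\leq Ct^{-d/4}$, $t\leq1$, gives $\|\phi_j\|_\infty\leq Cj^{1/2}$. So $\|\Psi_j\|_{H^1}$ grows at most polynomially. By \eqref{PWX} with $\mathcal C$ in place of $\omega$, we have $\|\phi_j\|_{L^2(\mathcal C)}\geq e^{-Cj^{1/d}}$. Finally, $|\Psi_j|\geq\phi_j^2$ pointwise, so $\|\Psi_j\|_{L^2(\mathcal C)}\geq c\|\phi_j\|_{L^2(\mathcal C)}^2$. By \eqref{interp}, there is $C_R$ such that
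$$
\min(|\phi_j|_*,|\Psi_j|_*)\geq e^{-C_Rj^{1/d}}\qquad\text{on }\mathcal E_R .
$$

Conditionally on $\xi$, the coefficient $c_j$ is Gaussian with variance $|\phi_j|_*^2$. Together with \eqref{expect}, this gives
$$
\mathbb P\Big(\mathcal E_R\cap\big\{\min(\lambda_{j+1}-\lambda_j,|c_j|)<\delta\big\}\Big)\leq Cj\delta\,e^{2C_Rj^{1/d}} .
$$
Letting $\delta\to0$ shows that \eqref{ND} holds almost surely on $\mathcal E_R$. With $\delta=e^{-(2C_R+1)j^{1/d}}$, the Borel--Cantelli lemma gives the bounds of \ref{H4} for all large $j$. By \eqref{ND}, they hold for all $j$ with a larger constant. The union of the $\mathcal E_R$ has probability one, so the theorem is proved. \qed

\subsection{Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Suppose that the conditions hold, and fix $\gamma$. By the Hautus test, the projection of the system in \eqref{kappa} onto $E_{\gamma+1}$ is controllable. The other component is exponentially stable, so $\kappa<\infty$. Fix $b\geq C_0\sqrt{\ln\rho}$ such that $\Lambda=\gamma+b\geq\max(1,|\lambda_1|)$. The error in Proposition \ref{prop:any} tends to $0$ as $m\to\infty$, uniformly in the snapshots. Proposition \ref{prop:ric} then applies for large $m$.

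If \eqref{ND} fails, some eigenvector $\phi$, with eigenvalue $\lambda$, is orthogonal to $y_0$, and hence to all snapshots. Then $e^{-\lambda t}\phi$ solves the closed-loop system for every $K$. If instead $B^*\phi=0$ for some eigenvector, then $\langle y(t),\phi\rangle=e^{-\lambda t}\langle y(0),\phi\rangle$ for every control. In both cases no rate $\gamma>\lambda$ is achieved.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:main}(iii) with $\tau=t_1$, and with $C\geq\max(1,\gamma_0)$. Split $[0,\theta)$ into successive intervals of lengths $2^{-k}\theta$, $k\geq1$. On the $k$-th interval, use a feedback achieving the rate $\gamma_k=(8C2^k/\theta)^2$. Across this interval, $\|y\|$ is multiplied by at most $e^{-7C\sqrt{\gamma_k}}$. On the next one, $\|y\|$ and $\|u\|$ are therefore at most
$$
e^{2C\sqrt{\gamma_{k+1}}-7C\sqrt{\gamma_k}}\|y(0)\|=e^{-3C\sqrt{\gamma_k}}\|y(0)\| .
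$$
On the first interval, $\|u\|\leq e^{32C^2/\theta}\|y(0)\|$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:ccl}

Under \ref{H1}--\ref{H4} and for snapshot times $t_k\geq kT$, the POD spaces of one trajectory follow the spectral subspaces within a window of width $O(\sqrt{\lambda}\ln\lambda)$. As a result, POD Riccati feedback achieves rapid stabilization at cost $e^{C\sqrt\gamma}$ with $(1+o(1))N(\gamma)$ modes. For uncontrolled snapshots, this number is asymptotically minimal at such a cost. Several questions remain.

\begin{itemize}
\item The snapshots are assumed exact, and the POD modes involved may carry extremely little energy. We have not determined which rates can be reached at a given noise level.
\item The two remainders in Theorem \ref{thm:main} differ by a logarithm. Also, the lower bound is proved only for $F=0$.
\item For snapshots confined to a bounded time interval and $d\geq3$, we do not know whether the exponent $d-1$ in (iii) is optimal.
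\item Total positivity uses the selfadjointness of $L$ in an essential way. Convection terms and boundary controls are not covered.
\end{itemize}

\appendix
\section{Appendix: a spillover estimate in Riccati theory}\label{app}

We prove Proposition \ref{prop:ric}. Here $\Pi$ is the orthogonal projection onto $D$, and $A_m$, $B_m$, $X$, $K$ are defined from it as in Section \ref{sec:main}. The constants $c,C$ depend only on $\varepsilon,\|B\|,\|F\|$, and $C_0$ is chosen large in terms of them. We use the standard fact that the Riccati solution of a finite-dimensional stabilizable pair is the quadratic form of the optimal cost (see \cite{Sontag}).

\paragraph{An almost invariant splitting.}
Put $M=L-\gamma$, $E=E_{\gamma+b}$, $P=P_{\gamma+b}$ and $\eta=1/(C_0\rho)$. Then $M\geq-\Gamma$ on $H$, $M\geq b\geq2$ on $E^\perp$, and $A+\gamma=-M-BF$.

Let $J=\id+G:E\to D$ be given by the assumption, and let $\mathcal R=LG-GL$. Then $MJ=JM+\mathcal R$ on $E$, and $\|Jx\|\geq\|x\|$. Let $Q$ be the orthogonal projection onto $Z=JE$. Since $(\id-Q)MJ=(\id-Q)\mathcal R$ and $M$ is symmetric,
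\begin{equation}\label{offdiag}
\|(\id-Q)Mz\|\leq\eta\|z\|,\qquad\|QMv\|\leq\eta\|v\|\qquad\forall z\in Z\quad\forall v\in Z^\perp\cap D(L).
\end{equation}
From $J^*=P+G^*$ we get $\|Py\|\leq\|J^*y\|+\eta\|y\|$. Moreover, $\langle My,y\rangle\geq b'\|y\|^2-(b'+\Gamma)\|Py\|^2$ for $b'\in\{1,b\}$. As $\Gamma\eta^2\leq C_0^{-2}$, it follows that
\begin{equation}\label{coerc}
\langle My,y\rangle\geq\tfrac34\|y\|^2-4\Gamma\|J^*y\|^2,\qquad\langle Mv,v\rangle\geq\tfrac b2\|v\|^2
\end{equation}
for $y\in D(L)$ and $v\in Z^\perp\cap D(L)$. Finally, let $W=D\cap Z^\perp$, $\Pi_W=\Pi-Q$ and $M_W=\Pi_WM|_W$. Then $M_W\geq b/2\geq1$.

\paragraph{Step 1: a bound on $X$.}
With the change of control $\tilde u=u-FY$, the shifted reduced system becomes $\dot Y=-\Pi MY+\Pi B\tilde u$. The variable $x=J^*Y\in E$ satisfies
$$
\dot x=-Mx+PB\tilde u+G^*B\tilde u-\mathcal R^*Y .
$$
Let $X_E$ be the Riccati solution, with unit weights, of the pair $(-M|_E,PB)$. Projecting \eqref{kappa} onto $E$ shows that it exists and that $X_E\leq\kappa$. Take $\tilde u=-B^*X_Ex$. Since $\kappa\eta$ is small, the Riccati equation and \eqref{coerc} give
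\begin{align*}
\tfrac d{dt}\langle X_Ex,x\rangle&\leq-\tfrac12(\|x\|^2+\|\tilde u\|^2)+C\kappa^2\eta^2\|Y\|^2,\\
\tfrac d{dt}\|Y\|^2&\leq-\|Y\|^2+C\Gamma(\|x\|^2+\|\tilde u\|^2).
\end{align*}
Now $\Gamma\kappa^2\eta^2\leq C_0^{-2}$. For a suitable constant $C'$, the derivative of $\|Y\|^2+C'\Gamma\langle X_Ex,x\rangle$ is therefore at most $-\frac12(\|Y\|^2+\|\tilde u\|^2)$. Hence
$$
\int_0^\infty(\varepsilon\|Y\|^2+\|\tilde u+FY\|^2)\,dt\leq C\rho\|Y(0)\|^2 .
$$
So $(A_m+\gamma,B_m)$ is stabilizable, and $\|X\|+\|K\|\leq C\rho$.

\paragraph{Step 2: a much smaller bound on $K|_W$.}
We claim that
\begin{equation}\label{KW}
\|Kx\|^2\leq C(\ln\rho)\|x\|^2\qquad\forall x\in W .
\end{equation}
For $x\in D$, equation \eqref{riccati} reads $\|Kx\|^2-2\langle Fx,Kx\rangle+2\langle Mx,Xx\rangle=\varepsilon\|x\|^2$. Using \eqref{offdiag} and $\eta\|X\|\leq C$, we obtain
\begin{equation}\label{block}
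\tfrac12\|Kx\|^2+2\langle M_Wx,Xx\rangle\leq C\|x\|^2\qquad\forall x\in W .
\end{equation}
Integrating \eqref{block} along $t\mapsto e^{-tM_W}x$ gives $\langle Xx,x\rangle\leq C\langle M_W^{-1}x,x\rangle$ on $W$. By the Cauchy--Schwarz inequality for the form of $X$,
$$
|\langle M_Wx,Xx\rangle|\leq C\langle M_Wx,x\rangle^{1/2}\langle M_W^{-1}x,x\rangle^{1/2}.
$$
Thus \eqref{block} gives $\|Kx\|\leq C\|x\|$ on the spectral subspace of $M_W$ associated with any interval $[2^i,2^{i+1})$. On the spectral subspace associated with $[\rho,+\infty)$, we have directly $\|Kx\|^2\leq\|B\|^2\|X\|\langle Xx,x\rangle\leq C\|x\|^2$. So $W$ is an orthogonal sum of $O(\ln\rho)$ subspaces on each of which $K$ has norm at most $C$. This proves \eqref{KW}.

\paragraph{Step 3: the closed loop.}
By density, it suffices to consider a closed-loop solution $y$ with $y(0)\in D(L)$. The function $w=e^{\gamma t}y$ solves
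$$
\dot w=-Mw+B\tilde u,\qquad\tilde u=K\Pi w-Fw .
$$
Write $w=z+v$ with $z=Qw$. We introduce an auxiliary state $\zeta\in W$ by
$$
\dot\zeta=-M_W\zeta+\Pi_WB\tilde u,\qquad\zeta(0)=0,
$$
and we set $Y=z+\zeta$, $\hat u=\tilde u+FY$ and $s=\|v\|^2+\|\zeta\|^2$. Then
$$
\dot Y=(A_m+\gamma)Y+B_m\hat u+f,\qquad f=QM(\zeta-v)+\Pi_WMz .
$$
By \eqref{offdiag}, $\|f\|\leq2\eta(\|Y\|^2+s)^{1/2}$. Furthermore,
$$
\hat u-KY=K(\Pi_Wv-\zeta)+F(\zeta-v),
$$
so \eqref{KW} gives $\|\hat u-KY\|^2\leq C(\ln\rho)s$. Completing the square with \eqref{riccati}, we find
\begin{align*}
\tfrac d{dt}\langle XY,Y\rangle&=-\varepsilon\|Y\|^2-\|\hat u\|^2+\|\hat u-KY\|^2+2\langle XY,f\rangle\\
&\leq-\varepsilon\|Y\|^2-\|\hat u\|^2+C(\ln\rho)s+C\rho\eta(\|Y\|^2+s).
\end{align*}
On the other hand, by \eqref{offdiag} and \eqref{coerc},
$$
\dot s\leq-bs+2\eta\|z\|\|v\|+2\|B\|\|\tilde u\|(\|v\|+\|\zeta\|)\leq-\frac b2s+\frac Cb(\|\hat u\|^2+\|Y\|^2).
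$$
Let $\mathcal V=\langle XY,Y\rangle+cbs$, with $c>0$ small. Since $b^2\geq C_0^2\ln\rho$ and $\rho\eta=1/C_0$, we obtain, for $C_0$ large,
$$
\dot{\mathcal V}\leq-\frac\varepsilon4(\|Y\|^2+s)\leq-\frac\varepsilon4\|w\|^2 .
$$
Hence $\int_0^\infty\|w\|^2dt\leq C(\rho+b)\|w(0)\|^2$. Finally, Step 1 and $M\geq-\Gamma$ give $\frac d{dt}\|w\|^2\leq C\rho\|w\|^2$. Integrating, we get $\|w(t)\|\leq C(\rho+b)\|w(0)\|$ for all $t\geq0$, and the proposition is proved. \qed

\end{document}
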